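# On a sharp dimensional constant in the Frankowska–Mazzola inward pointing condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frankowska and Mazzola obtained linear neighboring feasible trajectory estimates in $W^{1,1}$, a Lipschitz value function and a normal maximum principle with sensitivity relations for state constrained differential inclusions. They assumed that every velocity which does not point strictly inward can be replaced by one that gains against all unit normals. We determine how large a loss can be allowed in place of this gain. Under their regularity assumptions, the results persist if the loss is less than $1/(m-1)$ times the inward speed of the new velocity, where $m$ is the dimension of the Clarke normal cone. For every $m\ge2$ this constant cannot be increased, even for a polyhedral cone and dynamics that are continuous in time and independent of the state. In $\mathbb R^n$, $n\ge3$, any constant larger than $1/(n-2)$ admits a nonconvex constraint with a discontinuous value function.

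**Mathematics Subject Classification (2020).** 34A60, 49K21, 49K40, 52A40.

**Keywords.** Differential inclusion, State constraint, Inward pointing condition, Value function, Normality, Centroid.

## 1. Introduction

Many arguments in state constrained control require replacing a trajectory that slightly violates the constraint by a nearby feasible one. Bounds on the size of the correction are known as neighboring feasible trajectory (NFT) estimates. When they are linear in the violation, they lead to Lipschitz value functions and to normal necessary conditions.

Let $F:[0,1]\times\mathbb R^n\rightsquigarrow\mathbb R^n$ have nonempty compact images and let $K\subset\mathbb R^n$ be nonempty and closed. We study
$$x'(t)\in F(t,x(t))\ \text{ a.e. in }[t_0,1],\qquad x(t)\in K\ \ \forall t\in[t_0,1]. \tag{1.1}$$
Given a cost $g:\mathbb R^n\to\mathbb R$, the value function $V(t_0,x_0)$ is the infimum of $g(x(1))$ over the solutions of (1.1) with $x(t_0)=x_0$. For $x\in\partial K$ let $N_K(x)$ be the Clarke normal cone, and put
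$$\sigma_x(u)=\max\{\langle\nu,u\rangle\mid \nu\in N_K(x),\ |\nu|=1\},\qquad m(x)=\dim\operatorname{span}N_K(x).$$
We call $-\sigma_x(w)$ the inward speed of $w$.

The classical inward pointing condition, going back to Soner [19], asks for some $w\in co\,F(t,x)$ of positive inward speed. For smooth boundaries it yields linear estimates in $W^{1,1}$, see [4, 13, 17]. At corners it yields linear estimates in the supremum norm when $F$ is sufficiently regular in time [7, 17]; see also [3, 8]. Continuity in time is not enough [7]. In $W^{1,1}$, even for constant $F$, a violation $\varepsilon$ may cost $\varepsilon|\ln\varepsilon|$ [4]. Upper bounds of that order for convex constraints are in [5, 10], and [6] gives linear bounds at certain corners under a strict convexity assumption on the velocities.

To treat general closed sets and measurable time dependence, Frankowska and Mazzola [15, 16] strengthened the classical condition; their approach was carried to infinite dimensions in [14]. For continuous $F$, the relaxed form of their condition is the case $\kappa=0$ of
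$$\forall v\in F(t,x)\text{ with }\sigma_x(v)\ge0,\ \ \exists w\in co\,F(t,x):\quad \sigma_x(w-v)+\kappa\,\sigma_x(w)<0. \tag{1.2}$$
For $\kappa>0$, the velocity $w$ may be worse than $v$ against some normals, by less than $\kappa$ times its inward speed. The condition weakens as $\kappa$ grows, and the classical condition says that it holds for some $\kappa$. We ask for which $\kappa$ the results of [16] survive. Under the regularity assumptions of that paper we prove the following.

- If $\kappa\le1/(m(x)-1)$ at every boundary point, they all survive (Theorem 3.2 and Corollary 4.1). In particular, $\kappa=1/(n-1)$ is always allowed in $\mathbb R^n$, $n\ge2$.
- If $m\ge2$ and $\kappa>1/(m-1)$, then linear NFT estimates, Lipschitz continuity of $V$ and normality can all fail on a convex cone with $m$ facets (Theorem 5.1).
- If $n\ge3$ and $\kappa>1/(n-2)$, there is a nonconvex constraint in $\mathbb R^n$ for which no modulus of continuity gives an NFT estimate and $V$ is discontinuous (Theorem 5.2).

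Thus the condition of [16] can be weakened by an exactly known amount in each dimension, while $\kappa=0$ is the only value that works in all dimensions. Sharpness refers to the family (1.2). We do not claim that (1.2) is necessary for an individual system.

As in [7], we prove feasibility by comparing the corrected trajectory with a delayed copy of the given one. Here the delay varies with time, and the main task is to keep it proportional to the violation. We control it by the minimal cap volume of a convex set, a function familiar from [2]. The update rule and the volume potential resemble those of Khachiyan's rounding algorithm [18]. The number $m-1$ comes from Minkowski's centroid inequality. Our first counter-example uses the mechanism of [4, 7], in which a trajectory visits the faces of a cone at geometrically spaced times.

Section 2 fixes notation and lists the classical results we use. The NFT theorem is proved in Sect. 3 and applied in Sect. 4. Section 5 contains the counter-examples.

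## 2. Preliminaries

We write $B$ for the closed Euclidean unit ball, $B(x,r)=x+rB$, $d_K$ for the distance to $K$, and $t\wedge r=\min\{t,r\}$. Limsup and Liminf are Kuratowski limits. On $[t_1,t_2]$ we use the norm $\|x\|_{W^{1,1}}=|x(t_1)|+\int_{t_1}^{t_2}|x'|$. An $F$-trajectory is an absolutely continuous solution of $x'\in F(t,x)$. It is feasible if it stays in $K$.

The function $\sigma_x$ is sublinear and 1-Lipschitz, and $\{\sigma_x<0\}$ is the interior of the Clarke tangent cone $C_K(x)$. The regularity assumptions of [16] are
$$(A)\quad\begin{cases}F\text{ is bounded near each point of }[0,1]\times\partial K;\\ F(\cdot,x)\text{ is measurable for each }x;\\ F(t,x)\subset\gamma(t)(1+|x|)B\text{ for some }\gamma\in L^1;\\ \forall R>0\ \exists\lambda_R\in L^1:\ F(t,\cdot)\text{ is }\lambda_R(t)\text{-Lipschitz on }RB\text{ for a.e. }t.\end{cases}$$

Besides measurable selection theorems [1, Chapter 8], we need four classical facts.

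**Rockafellar's theorem** ([11, Theorem 2.4.8] and compactness). If $x\in\partial K$ and $Q\subset\{\sigma_x<0\}$ is compact, then for some $\delta_0>0$
$$z+hQ\subset\operatorname{Int}K\qquad\forall z\in K\cap B(x,\delta_0),\ \forall h\in(0,\delta_0]. \tag{2.1}$$

**Filippov's theorem** [1, Sect. 10.4]. Let $G$ have nonempty compact images, be measurable in $t$ and be $\lambda(t)$-Lipschitz in $x$, with $\lambda\in L^1$. Let $y$ be absolutely continuous on $[t_1,t_2]$, with $f(t)=\operatorname{dist}(y'(t),G(t,y(t)))$ integrable. From any initial point there is a $G$-trajectory $x$ such that, for all $t$,
$$|x(t_1)-y(t_1)|+\int_{t_1}^t|x'-y'|\le \exp\Big(\int_{t_1}^t\lambda\Big)\Big(|x(t_1)-y(t_1)|+\int_{t_1}^tf\Big). \tag{2.2}$$

**Lyapunov's theorem**, in the form of [12]. Let $f$ be an integrable vector function on an interval $I$, and let $\mu_0,\dots,\mu_k\ge0$ be measurable with $\sum\mu_i\le1$. Then there are disjoint measurable sets $E_i\subset I$ with $\int_{E_i}f=\int_I\mu_if$.

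**Minkowski's inequality** [9]. If a convex body $S\subset\mathbb R^k$ has its centroid at $0$, then $-S\subset kS$.

## 3. Neighboring feasible trajectories up to the threshold

Let $\kappa\ge0$ and $(t,x)\in[0,1]\times\partial K$. The following condition at $(t,x)$ extends (1.2) to discontinuous $F$:
$$(IP_\kappa)\quad\begin{cases}\text{there is a Lebesgue null set }A_{t,x}\subset[0,1]\text{ such that}\\ \forall v\in\operatorname{Limsup}_{(s,y)\to(t,x),\,s\notin A_{t,x}}F(s,y)\text{ with }\sigma_x(v)\ge0,\\ \exists w\in\operatorname{Liminf}_{(s,y)\to(t,x),\,s\notin A_{t,x}}co\,F(s,y):\ \ \sigma_x(w-v)+\kappa\sigma_x(w)<0.\end{cases}$$
Our hypothesis is
$$(IP_*)\quad\begin{cases}\text{at each }(t,x)\in[0,1]\times\partial K,\ (IP_\kappa)\text{ holds for some }\kappa\ge0,\\ \text{possibly depending on }(t,x),\text{ with }\kappa\,(m(x)-1)\le1.\end{cases}$$

**Remarks 3.1.** i) Requiring $(IP_0)$ everywhere is condition $(IP_{rel})$ of [16], which is implied by condition (IPC) of that paper.

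ii) If $F$ is continuous, $(IP_\kappa)$ is (1.2). The proof of Lemma 3.3 below then shows, for any $\kappa>0$, that $w$ can be chosen with $\sigma_x(w)<0$, and that $(IP_0)$ implies $(IP_\kappa)$ for small $\kappa$. Hence (1.2) weakens as $\kappa$ grows. Where $m(x)=1$, $(IP_*)$ reduces to the classical condition.

iii) For continuous $F$, $(IP_*)$ holds if every $v\in F(t,x)$ admits $w\in co\,F(t,x)$ with $\sigma_x(w)<0$ and $\sigma_x(w-v)\le0$. An example is $K=\mathbb R^n_+$, $F=[-1,1]^n$, $n\ge2$. Here $(IP_0)$ fails at the origin for $v=(1,0,\dots,0)$.

iv) For continuous $F$, sublinearity shows that $(IP_*)$ also holds if at each $(t,x)\in[0,1]\times\partial K$ a single $w\in co\,F(t,x)$ satisfies
$$-\sigma_x(w)>\Big(1-\frac1{m(x)}\Big)\max_{v\in F(t,x)}\sigma_x(-v). \tag{3.1}$$

**Theorem 3.2.** *Assume $(A)$ and $(IP_*)$. For every $r_0>0$ there are $L,\varepsilon>0$ with the following property. Let $G=F$, or let*
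$$G(t,x)=(1+\alpha(t))\big(co\,F(t,x)+\beta(t)\big)$$
*with $(\alpha,\beta):[0,1]\to[-\varepsilon,\varepsilon]\times\varepsilon B$ measurable. Let $\tilde x$ be a $G$-trajectory on $[t_0,1]\subset[0,1]$ with $\tilde x(t_0)\in K\cap r_0B$, and let $\varepsilon_0>0$. Then some $G$-trajectory $x$ satisfies $x(t_0)=\tilde x(t_0)$, $x((t_0,1])\subset\operatorname{Int}K$ and*
$$\|x-\tilde x\|_{W^{1,1}}\le L\Big(\max_{t\in[t_0,1]}d_K(\tilde x(t))+\varepsilon_0\Big).$$

The proof uses three lemmas. The first makes the hypothesis locally uniform, by an argument modeled on [16, Lemmas 3.5 and 3.7].

**Lemma 3.3.** *Assume $(A)$ and $(IP_*)$. Fix $(\bar t,\bar x)\in[0,1]\times\partial K$ and write $\sigma=\sigma_{\bar x}$, $m=m(\bar x)$. There are $\kappa,\eta,\rho,M,\varepsilon>0$, with $\kappa(m-1)<1$, such that the following holds for a.e. $t$ with $|t-\bar t|\le\eta$, all $y\in B(\bar x,\eta)$ and all $|\alpha|,|\beta|\le\varepsilon$. For every $v$ in $\Gamma:=(1+\alpha)(co\,F(t,y)+\beta)$ there is $w\in\Gamma$ with*
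$$|v|,|w|\le M,\qquad\sigma(w)\le-\rho,\qquad\sigma(w-v)+\kappa\sigma(w)\le0. \tag{3.2}$$

*Proof.* Put $f_\kappa(v,w)=\sigma(w-v)+\kappa\sigma(w)$. All limits are taken at $(\bar t,\bar x)$, and all times lie outside $A_{\bar t,\bar x}$. The set $\{v\in\operatorname{Limsup}F\mid\sigma(v)\ge0\}$ is compact, so finitely many $w$ suffice in $(IP_\kappa)$, and the condition persists under small changes of $\kappa$. We may therefore assume $\kappa>0$ and $\kappa(m-1)<1$.

We claim that for some $c,\eta>0$,
$$\min_{w\in co\,F(t,y)}f_\kappa(v,w)\le-2c\quad\text{if }|t-\bar t|\le\eta,\ y\in B(\bar x,\eta),\ v\in F(t,y).$$
Otherwise there are $(t_i,y_i)\to(\bar t,\bar x)$ and $v_i\in F(t_i,y_i)$, with $v_i\to v$, for which the minimum exceeds $-1/i$. Testing with $w=v_i$ gives $\sigma(v)\ge0$. Testing with elements of $co\,F(t_i,y_i)$ that converge to the vector $w$ provided by $(IP_\kappa)$ gives $f_\kappa(v,w)\ge0$, a contradiction.

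Since $f_\kappa$ is convex, the claim extends to $v\in co\,F(t,y)$. Since $f_\kappa$ is Lipschitz and $F$ is locally bounded, for small $\eta,\varepsilon$ all the sets $\Gamma$ lie in one ball $MB$, and every $v\in\Gamma$ admits $w\in\Gamma$ with $f_\kappa(v,w)\le-c$.

Among these $w$ choose one that minimizes $\sigma(w)$. Suppose that $\kappa\sigma(w)>-c$, and take $w'\in\Gamma$ with $f_\kappa(w,w')\le-c$. Then
$$f_\kappa(v,w')\le f_\kappa(w,w')+\sigma(w-v)\le-2c-\kappa\sigma(w)<-c,$$
$$(1+\kappa)\sigma(w')\le f_\kappa(w,w')+\sigma(w)<(1+\kappa)\sigma(w).$$
This contradicts minimality. So (3.2) holds with $\rho=c/\kappa$. $\square$

The dimension enters through the next lemma.

**Lemma 3.4.** *Let $D\subset\mathbb R^m$ be closed, convex and unbounded, and contain no line. Let $Q\subset\operatorname{Int}D$ be nonempty, convex and compact, and let $a>m$. There are $\Lambda\ge1$ and functions $U:Q\to[1,\Lambda]$ and $s:Q\times Q\to[0,1/a]$ such that, for all $\xi,u\in Q$, with $s=s(\xi,u)$ and $\xi^+=(1-s)\xi+su$,*
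$$a\xi^+-u\in(a-1)D,\qquad U(\xi^+)\le(1-s)U(\xi). \tag{3.3}$$

*Proof.* For $\xi\in Q$ define
$$\Psi(\xi)=\inf_{|p|=1}\operatorname{vol}\{y\in D\mid\langle p,y-\xi\rangle\le0\}.$$
The recession cone of $D$ is pointed, so some $p$ is positive on all its nonzero elements. The caps with this normal are bounded, and hence $\Psi$ is bounded on $Q$. The infimum is attained, by Fatou's lemma. Fix $\varrho>0$ with $Q+\varrho B\subset D$.

The inclusion in (3.3) holds for $s=1/a$, because then $a\xi^+-u=(a-1)\xi$. Let $s(\xi,u)$ be the least $s\ge0$ for which it holds. We show that
$$\Psi(\xi^+)\ge\Psi(\xi)+c\,\frac{s}{1-s} \tag{3.4}$$
with $c>0$ independent of $\xi$ and $u$. Since $e^{-s/(1-s)}\le1-s$, the function $U=\exp((\sup_Q\Psi-\Psi)/c)$ then has the required properties.

We may assume $s>0$ and, after a translation, $\xi^+=0$. Minimality of $s$ gives $-u/(a-1)\in\partial D$. As $0\in\operatorname{Int}D$, there is a linear form $\ell$ with
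$$\ell\ge-1\text{ on }D,\qquad\ell(u)=a-1.$$
Let $p$ attain $\Psi(0)$, let $Z=\{y\in D\mid\langle p,y\rangle\le0\}$, and let $S=D\cap p^\perp$. The convex set $Z$ has finite volume and nonempty interior, so it is bounded.

*Step 1: $\ell\le m-1$ on $S$.* For $m=1$ we have $S=\{0\}$. For $m\ge2$ we recall Dupin's classical argument. Given $z\in p^\perp$, the caps $\{y\in D\mid\langle p-hz,y\rangle\le0\}$ are uniformly bounded for small $|h|$. Their volume equals
$$\operatorname{vol}Z+\int_{p^\perp}\int_0^{h\langle z,y\rangle}\mathbb 1_D(y+\tau p)\,d\tau\,dy.$$
The relative interior of $S$ lies in $\operatorname{Int}D$. By dominated convergence, the derivative at $h=0$ is $\int_S\langle z,y\rangle\,dy$. It vanishes by minimality, so $0$ is the centroid of $S$. Minkowski's inequality gives $-S\subset(m-1)S$, and the claim follows from $\ell\ge-1$.

*Step 2: $\langle p,u\rangle\ge\varrho(a-m)/m$.* Let $e\ne0$ be a recession direction of $D$. Then $\ell(e)\ge0$, and $\langle p,e\rangle>0$ because $Z$ is bounded. Every point of $Z$ can be moved along $e$ into $S$, so $\ell\le m-1$ on $Z$. Hence $u\notin Z$, that is, $h:=\langle p,u\rangle>0$. The point
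$$\frac{\varrho}{\varrho+h}\,u+\frac h{\varrho+h}\,(-\varrho p)$$
belongs to $S$. Applying $\ell$ gives $\varrho(a-1)-h\le(m-1)(\varrho+h)$, which is the claim.

*Step 3.* We have $\xi=-su/(1-s)$. The cylinder $[\xi,0]+(\varrho B\cap p^\perp)$ lies in $Z$ and meets the smaller cap $\{y\in D\mid\langle p,y-\xi\rangle\le0\}$ in a null set. Its volume is $\omega_{m-1}\varrho^{m-1}\langle p,u\rangle\, s/(1-s)$, where $\omega_k$ is the volume of the unit ball of $\mathbb R^k$ and $\omega_0=1$. This proves (3.4) with $c=\omega_{m-1}\varrho^m(a-m)/m$. $\square$

The last lemma specifies the proportion $\theta$ in which $v$ is replaced by $w$, and the earlier time $\phi(t)$ used for comparison.

**Lemma 3.5.** *Let $\sigma,m,\kappa,\rho,M$ be as in Lemma 3.3. There are $c>0$ and $C\ge1$ with the following property. Let $T,r>0$, and let $v,w:[0,T]\to\mathbb R^n$ be measurable and satisfy (3.2) a.e. Then there are a measurable $\theta:[0,T]\to[0,1]$ and a function $\phi$, with $0\le\phi(t)\le t$ and $\phi(t)=0$ for $t\le r$, such that for all $t\in[0,T]$*
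$$\int_0^t\theta\le C(t\wedge r),\qquad t-\phi(t)\le C(t\wedge r), \tag{3.5}$$
$$\sigma\Big(\int_{\phi(t)}^tv+\int_0^t\theta\,(w-v)\Big)\le-c\,(t\wedge r). \tag{3.6}$$

*Proof.* We first reduce to the case $\sigma(w)=-1$. Pass to the time $\tau(t)=\int_0^t|\sigma(w)|$, for which $\rho\le\tau'\le M$. Divide $v$ and $w$ by $\tau'$, and replace $r$ by $Mr$. The vector integrals in (3.6) are unchanged. Moreover $\rho(t\wedge r)\le\tau(t)\wedge Mr\le M(t\wedge r)$, and $t\le r$ implies $\tau(t)\le Mr$. So only the constants $M,c,C$ are affected.

Assume then that $\sigma(w)=-1$ and $\sigma(w-v)\le\kappa$. Let $E=\operatorname{span}N_K(\bar x)$. Since $\sigma$ depends only on the orthogonal projection onto $E$, we may suppose $v,w\in E$. Choose $\kappa'>\kappa$ and $a>m$ such that $2c:=1-(a-1)\kappa'>0$, and put
$$D=\{u\in E\mid\sigma(u)\le\kappa'\},\qquad Q=\{u\in E\mid|u|\le2M,\ \sigma(u)\le\kappa\}.$$
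The set $D$ is unbounded because $\sigma$ takes negative values. It contains no line because the normals span $E$. Let $U,\Lambda,s$ be given by Lemma 3.4. Choose a right-continuous step function $u:[0,T]\to Q$ with
$$\|u-(w-v)\|_{L^1}\le cr/2. \tag{3.7}$$

For $t<r$ set $\theta(t)=1$, $\phi(t)=0$ and $\xi(t)=u(t)/a\in Q$. For $t\ge r$ define, starting from $\phi(r)=0$,
$$\begin{gathered}s_t=s\big(\xi(\phi(t)),u(t)\big),\qquad\phi'(t)=1-s_t,\qquad\theta(t)=as_t,\\ \xi(t)=(1-s_t)\,\xi(\phi(t))+s_t\,u(t).\end{gathered} \tag{3.8}$$
This system is solved successively on the intervals $[jr,(j+1)r)$. Indeed $\phi(t)\le t-r$, so on each of them only an already constructed step function $\xi$ is evaluated. The number $s_t$ stays constant until $t$ reaches a jump of $u$ or $\phi(t)$ reaches a jump of $\xi$. Since $\phi$ is increasing, this happens finitely many times. Thus $\xi$ is a step function with values in $Q$, and $\phi$ is piecewise affine.

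For $t\le r$ the vector in (3.6) is $\int_0^tw$, and (3.5), (3.6) are clear. For a.e. $t>r$, (3.8) and (3.3) give
$$\frac d{dt}\int_{\phi(t)}^t\xi=s_tu(t),\qquad\frac d{dt}\int_{\phi(t)}^tU(\xi)=U(\xi(t))-(1-s_t)U(\xi(\phi(t)))\le0.$$
The second relation and $1\le U\le\Lambda$ imply $r\le t-\phi(t)\le\Lambda r$. Consequently
$$\int_0^t\theta=r+a(t-\phi(t)-r)\le a\Lambda r,$$
which proves (3.5). The first relation gives $\int_0^t\theta u=a\int_{\phi(t)}^t\xi$. Hence, by (3.7), the vector in (3.6) is within $cr$ of
$$\int_{\phi(t)}^t(w+a\xi-u).$$
At all times $a\xi-u\in(a-1)D$, so $\sigma(w+a\xi-u)\le-2c$ a.e. Sublinearity and $t-\phi(t)\ge r$ now give (3.6). $\square$

*Proof of Theorem 3.2.* Take $\varepsilon\le1$. All the maps $G$ satisfy $G(t,x)\subset2(\gamma(t)+1)(1+|x|)B$. By Gronwall's lemma, there is $R$ such that arcs which obey this bound and start in $r_0B$ stay in $(R-1)B$. We compose $G(t,\cdot)$ with the projection onto $RB$, which does not change the trajectories starting in $r_0B$. We may thus assume that $G(t,\cdot)$ is globally $\lambda(t)$-Lipschitz and bounded by $\lambda(t)$, with $\lambda\in L^1$ independent of $G$. Let $\omega(\delta)$ be the supremum of $\int_I\lambda$ over intervals of length at most $\delta$.

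*Step 1.* Fix $(\bar t,\bar x)\in[0,1]\times(K\cap(R-1)B)$. We claim that there are $\delta,\varepsilon,L_0>0$ with the following property. Suppose that $\tilde x$ is a $G$-trajectory on $[t_1,t_1+T]$ and
$$T\le\delta,\qquad|t_1-\bar t|\le\delta,\qquad\tilde x(t_1)\in K\cap B(\bar x,\delta),\qquad\Delta>\max d_K(\tilde x).$$
Then some $G$-trajectory $x$ with the same initial point lies in $\operatorname{Int}K$ for $t>t_1$ and satisfies $\|x-\tilde x\|_{W^{1,1}}\le L_0\Delta$.

If $\bar x\in\operatorname{Int}K$, take $\delta$ small and $x=\tilde x$. Otherwise use the constants of Lemmas 3.3 and 3.5, with $\eta\le1$, and shift time so that $t_1=0$. For small $\delta$, Lemma 3.3 applies along $\tilde x$. With $v=\tilde x'$, we obtain a measurable $w$ satisfying (3.2), of the form
$$w=\sum_{i=0}^n\mu_iw_i,\qquad w_i(t)\in G(t,\tilde x(t)),\quad\mu_i\ge0,\quad\sum_i\mu_i=1,$$
where all functions are measurable. Let $\theta,\phi$ be given by Lemma 3.5 for $r=4\Delta/c$.

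Partition $(0,T]$ into intervals $I_j$, accumulating only at $0$, such that $2M|I_j|\le c(t\wedge r)/4$ for all $t\in I_j$. Lyapunov's theorem provides disjoint sets $E_{j,i}\subset I_j$ with
$$\int_{E_{j,i}}(1,w_i-v)=\int_{I_j}\theta\mu_i\,(1,w_i-v).$$
Let $y(0)=\tilde x(0)$, and let $y'=w_i$ on $E_{j,i}$ and $y'=v$ elsewhere. The set $\{y'\neq v\}$ has measure at most $Cr$. The functions $y'$ and $v+\theta(w-v)$ have equal integrals over each $I_j$. Therefore
$$\int_0^t|y'-v|\le2MC(t\wedge r),\qquad\Big|y(t)-\tilde x(t)-\int_0^t\theta(w-v)\Big|\le\frac c4(t\wedge r). \tag{3.9}$$
Since $y'(t)\in G(t,\tilde x(t))$, (2.2) gives a $G$-trajectory $x$ with $x(0)=\tilde x(0)$ and
$$\int_0^t|x'-y'|\le2MC\,\omega(\delta)e^{\omega(\delta)}(t\wedge r)\le\frac c4(t\wedge r), \tag{3.10}$$
provided $\delta$ is small. In particular $\|x-\tilde x\|_{W^{1,1}}\le(8MC/c+1)\Delta$.

It remains to check feasibility. Let $z(t)$ be a point of $K$ nearest to $\tilde x(\phi(t))$. The distance between these two points is zero for $t\le r$, and at most $\Delta=cr/4$ otherwise. By (3.9) and (3.10), $x(t)-z(t)$ is therefore within $\frac34c(t\wedge r)$ of the vector in (3.6). That vector has norm at most $3MC(t\wedge r)$. Hence, for $t>0$,
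$$\frac{x(t)-z(t)}{t\wedge r}\in\{u\mid|u|\le3MC+c,\ \sigma(u)\le-c/4\}.$$
This compact set does not depend on $\delta$. Also $t\wedge r\le\delta$ and $|z(t)-\bar x|\le\delta+\omega(\delta)+c\delta/4$. For small $\delta$, (2.1) gives $x(t)\in\operatorname{Int}K$.

*Step 2.* By compactness, one choice of $\delta,\varepsilon,L_0$ serves all initial data in $[0,1]\times(K\cap(R-1)B)$. Divide $[t_0,1]$ into $N=\lceil1/\delta\rceil$ equal intervals. Put $x^0=\tilde x$ and $\Delta_0=\max d_K(\tilde x)+\varepsilon_0$.

To obtain $x^j$, correct $x^{j-1}$ on the $j$th interval by Step 1, with $\Delta=\Delta_{j-1}$, and continue it to time $1$ by (2.2), with $y=x^{j-1}$. With $L_1=L_0\exp\|\lambda\|_{L^1}$ we have $\|x^j-x^{j-1}\|_{W^{1,1}}\le L_1\Delta_{j-1}$, so we may take $\Delta_j=(1+L_1)\Delta_{j-1}$. Then $x=x^N$ is as required, with $L=(1+L_1)^N$. $\square$

## 4. Variational inclusions and sensitivity relations

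Let $H(t,x,p)=\max_{v\in F(t,x)}\langle p,v\rangle$, and let $\bar x$ be an optimal trajectory on $[0,1]$. By a *normal multiplier* we mean a function
$$P(t)=p(t)+\int_{[0,t]}\nu\,d\mu,\qquad t\in(0,1],$$
where $p$ is absolutely continuous, $\mu$ is a finite nonnegative Borel measure, $\nu$ is Borel with $\nu(t)\in N_K(\bar x(t))\cap B$ $\mu$-a.e., and
$$\begin{gathered}(-p'(t),\bar x'(t))\in\partial H(t;\bar x(t),P(t)),\qquad\langle P(t),\bar x'(t)\rangle=H(t,\bar x(t),P(t))\quad\text{a.e.},\\ -P(1)\in\partial^*g(\bar x(1)).\end{gathered} \tag{4.1}$$
Here $\partial H$ is the Clarke gradient in $(x,p)$ and $\partial^*$ is the limiting subdifferential. As in [16], $\partial^{int}V(t,x)$ is the closed convex hull of all limits of Fréchet subgradients of $V$ at points $(t',y)\to(t,x)$ with $y\in\operatorname{Int}K$. The set $\partial^{int}_xV(t,x)$ is defined in the same way from partial subgradients.

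**Corollary 4.1.** *Theorems 4.1, 4.3, 5.1 and 5.3 of [16] remain true when their inward pointing hypotheses are replaced by $(IP_*)$.*

*In particular, assume $(A)$ with $\gamma$ essentially bounded, $(IP_*)$, and that $g$ is locally Lipschitz. Then $V$ is locally Lipschitz on $[0,1]\times K$ and equals the value function for $co\,F$. Every optimal trajectory $\bar x$ has a normal multiplier such that*
$$\big(H(t,\bar x(t),P(t)),-P(t)\big)\in\partial^{int}V(t,\bar x(t))\ \text{ a.e.},\qquad-P(t)\in\partial_x^{int}V(t,\bar x(t))\ \ \forall t\in(0,1).$$

*Proof.* The proofs in [16, Sects. 4 and 5] use inward pointing only through Theorems 3.2 and 3.3 and Corollary 3.4 of that paper, and through $\operatorname{Int}C_K(x)\neq\emptyset$. The last property follows from Lemma 3.3. Both NFT estimates are contained in our Theorem 3.2.

The remaining statement is that a feasible $co\,F$-trajectory is a uniform limit of $F$-trajectories that have the same initial point and afterwards lie in $\operatorname{Int}K$. To see this, approximate it by $F$-trajectories using the relaxation theorem [1, Sect. 10.4], and correct these by Theorem 3.2. $\square$

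## 5. Counter-examples beyond the threshold

In this section $F$ depends only on time, is continuous, and has convex polytopes as images. Thus $(A)$ holds with constant $\gamma$. The cost $g$ is linear.

**Theorem 5.1.** *Let $2\le m\le n$ and $\kappa>1/(m-1)$. There are such $F$ and $g$, a convex polyhedral cone $K\subset\mathbb R^n$ with $m$ facets, and $c>0$, with the following properties. Both $F$ and the constant map $F(0)$ satisfy $(IP_\kappa)$ everywhere. For all small $\varepsilon>0$ they have a common trajectory $\tilde x$ on $[\varepsilon,1]$, with $\tilde x(\varepsilon)=0$ and $\max d_K(\tilde x)\le\varepsilon/c$, such that*

i) *every feasible $F(0)$-trajectory with $x(\varepsilon)=0$ satisfies $\|x-\tilde x\|_{W^{1,1}}\ge c\,\varepsilon|\ln\varepsilon|$;*

ii) *every feasible $F$-trajectory with $x(\varepsilon)=0$ satisfies $|x(1)-\tilde x(1)|\ge c\,\varepsilon|\ln\varepsilon|$.*

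*Moreover, the value function for $F$ is not Lipschitz on any neighborhood of $(0,0)$ in $[0,1]\times K$, and some optimal trajectory starting at $(0,0)$ has no normal multiplier.*

**Theorem 5.2.** *Let $n\ge3$ and $\kappa>1/(n-2)$. There are such $F$ and $g$, a Lipschitz epigraph $K\subset\mathbb R^n$, and $c>0$, such that $(IP_\kappa)$ holds everywhere and the following is true. For small $\varepsilon>0$ there are $F$-trajectories $\tilde x_\varepsilon$ on $[0,1]$ with*
$$\tilde x_\varepsilon(0)\in K,\qquad|\tilde x_\varepsilon(0)|+\max d_K(\tilde x_\varepsilon)\le\varepsilon/c,$$
*while every feasible trajectory with $x(0)=\tilde x_\varepsilon(0)$ satisfies $|x(1)-\tilde x_\varepsilon(1)|\ge c$. The restriction of $V(0,\cdot)$ to $K$ is finite, and is discontinuous at $0$.*

Apart from $(IP_\kappa)$ and the value of $c$, these statements are invariant under linear changes of coordinates. We may therefore work in convenient coordinates and obtain $(IP_\kappa)$ from the next lemma.

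**Lemma 5.3.** *Let $e\in\mathbb R^n$, and let $\mathcal N\subset\{\nu\mid\langle\nu,e\rangle=-1\}$ be nonempty and compact, with $N_K(x)\subset\mathbb R_+\mathcal N$ for all $x\in\partial K$. Let $\rho>0$ and $b<(1+\kappa)\rho$. Suppose that for all $t$,*
$$\rho e\in F(t),\qquad-\langle\nu,v\rangle\le b\quad\forall\nu\in\mathcal N,\ \forall v\in F(t).$$
*Then, for some invertible linear map $T$, the pair $TF$, $TK$ satisfies $(IP_\kappa)$ everywhere. The map $T$ depends only on $e,\mathcal N,\rho,b,\kappa$.*

*Proof.* Let $T$ be multiplication by $1/|e|$ on $\mathbb Re$ and by a large number $R$ on $e^\perp$. The unit normals to $TK$ have the form $T^{-1}\nu/|T^{-1}\nu|$ with $\nu\in\mathcal N$. Uniformly in $\nu$, we have $1\le|T^{-1}\nu|\le1+o(1)$ as $R\to\infty$. Put $w=T(\rho e)$. At any boundary point of $TK$ and for any $v\in F(t)$,
$$\sigma_x(w-Tv)+\kappa\sigma_x(w)\le\sigma_x(-Tv)+(1+\kappa)\sigma_x(w)\le b-\frac{(1+\kappa)\rho}{1+o(1)}. \tag{5.1}$$
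This is negative for large $R$. $\square$

The two examples are built from the same ingredients. Given $m\ge2$ and $\kappa>1/(m-1)$, fix $\rho\in(0,1)$ and $b$ with
$$\frac m{m-1}<b<(1+\kappa)\rho.$$
Let $e_1,\dots,e_m$ be the canonical basis of $\mathbb R^m$ and $\mathbf 1=\sum e_i$. Put
$$\zeta^i=\frac m{m-1}(\mathbf 1-e_i),\qquad J_i=\Big[\frac{i-1}m,\ \frac{i-1}m+\frac1{2m}\Big].$$
Choose a smooth 1-periodic curve $\zeta$ in $co\{\zeta^1,\dots,\zeta^m\}$ that equals $\zeta^i$ on $J_i$. Its coordinates lie in $[0,\frac m{m-1}]$ and have sum $m$, and the $i$th vanishes on $J_i$. Let $\chi_i$ be the 1-periodic function equal to $4m$ on the right half of $J_i$ and to $0$ on the rest of $[0,1)$. Then $\int_0^1\chi_i=1$.

Each example uses a large parameter $N$, an arc $\bar x$, and a function $q$ with positive coordinates. Both $\bar x'$ and $q$ will be continuous on $(0,1]$ and satisfy
$$\bar x'\in(-1,b)^m,\qquad\langle\mathbf 1,\bar x'\rangle=m,\qquad\Big|\frac{q_i}{q_1}-1\Big|\le\frac2N,\qquad\lim_{t\to0+}\frac{q(t)}{q_1(t)}=\mathbf 1. \tag{5.2}$$
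They define the half-spaces
$$\Pi(t)=\{v\mid\langle q(t),v-\bar x'(t)\rangle\le0\}\ \ (t>0),\qquad\Pi(0)=\{v\mid\langle\mathbf 1,v\rangle\le m\}.$$
By (5.2), after division by $q_1$ the coefficients of these inequalities are continuous on $[0,1]$. We fix $N$ so large that $\rho\mathbf 1\in\operatorname{Int}\Pi(t)$ for all $t$. This strict inequality makes the maps $F$ defined below continuous.

*Proof of Theorem 5.1.* It suffices to treat $n=m$; for $n>m$ use $K\times\mathbb R^{n-m}$ and $F\times\{0\}$. Let $K=\mathbb R^m_+$ and $g(x)=-\langle\mathbf 1,x\rangle$. Set $\bar x(0)=0$ and
$$\bar x(t)=t\,\zeta(h\ln t),\qquad q_i(t)=1+\frac1N\int_{h\ln t}^0\chi_i,$$
where $h>0$ is so small that $\zeta+h\zeta'$ takes its values in $(-1,b)^m$. We have $q(1)=\mathbf 1$, $q_i\ge1$ and
$$\Big|q_i(t)-1-\frac hN|\ln t|\Big|\le\frac1N, \tag{5.3}$$
so (5.2) holds. Also $q_i'\le0$, and $q_i'=0$ wherever $\bar x_i>0$. Define
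$$F(t)=[-1,b]^m\cap\Pi(t).$$
Lemma 5.3 applies to both $F$ and $F(0)$, with $e=\mathbf 1$ and $\mathcal N=co\{-e_1,\dots,-e_m\}$. The arc $\bar x$ is a feasible trajectory of both maps. Put $\tilde x=\bar x-\bar x(\varepsilon)$ on $[\varepsilon,1]$, so that $d_K(\tilde x)\le|\bar x(\varepsilon)|\le m\varepsilon$.

i) Let $x$ be a feasible $F(0)$-trajectory with $x(\varepsilon)=0$, and let $z=x-\bar x$. Then $\langle\mathbf 1,z\rangle\le-m\varepsilon$ throughout. Consider an interval $[t,te^{1/h}]\subset[\varepsilon,1]$. At its left end, $z_i\le-\varepsilon$ for some $i$. At some point of the interval $\bar x_i=0$, and there $z_i\ge0$. So the interval contributes at least $\varepsilon$ to $\int|z'|=\int|x'-\tilde x'|$. There are $\lfloor h|\ln\varepsilon|\rfloor$ nonoverlapping intervals of this kind.

ii) For any feasible $F$-trajectory $x$ on $[\varepsilon,1]$,
$$\frac d{dt}\langle q,x-\bar x\rangle=\langle q,x'-\bar x'\rangle+\sum_iq_i'\,(x_i-\bar x_i)\le0\quad\text{a.e.}$$
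Therefore
$$g(x(1))-g(\bar x(1))\ge\langle q(\varepsilon),\bar x(\varepsilon)-x(\varepsilon)\rangle. \tag{5.4}$$
If $x(\varepsilon)=0$, then by (5.3) the right-hand side is at least $(mh/N)\varepsilon|\ln\varepsilon|$. Since $g(\tilde x(1))=g(\bar x(1))+m\varepsilon$, this proves ii). It also gives
$$V(\varepsilon,0)-V(\varepsilon,\bar x(\varepsilon))\ge\frac{mh}N\,\varepsilon|\ln\varepsilon|,$$
so $V$ is not Lipschitz near $(0,0)$.

If $x$ is feasible on $[0,1]$ and $x(0)=0$, the right-hand side of (5.4) is $O(\varepsilon|\ln\varepsilon|)$. Letting $\varepsilon\to0$ shows that $\bar x$ is optimal.

Suppose that $\bar x$ has a normal multiplier $P$. As $H$ does not depend on $x$, (4.1) gives $p'=0$. As $\bar x'(t)$ is interior to the cube, the maximum condition gives $P(t)=k(t)q(t)$ a.e., for some scalar function $k$. For each $t_1\in(0,1]$ there is $j$ with $\bar x_j(t_1)>0$, and then $P_j$ and $q_j$ are both constant near $t_1$ in $(0,1]$. So $k$ is a.e. equal to a constant near each point, and hence on $(0,1]$. Taking $t_1=1$ and using $P(1)=\mathbf 1=q(1)$, we find that this constant is $1$. But $P$ is bounded, while $|q(t)|\to\infty$ as $t\to0+$, a contradiction. $\square$

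In this example the number of cycles after time $\varepsilon$ is only of order $|\ln\varepsilon|$. One more coordinate lets the orthant move with the trajectory, so that the cycles can follow each other much faster.

*Proof of Theorem 5.2.* Let $m=n-1$, write points of $\mathbb R^n$ as $(x,\tau)\in\mathbb R^m\times\mathbb R$, and let $g(x,\tau)=-\langle\mathbf 1,x\rangle$. For $k\ge0$ put
$$a_k=\frac N{N+k},\qquad l_k=a_k-a_{k+1},\qquad\text{so that}\quad\frac{l_k}{l_{k+1}}=1+\frac2{N+k}.$$
Let $\bar x(0)=0$. For $t=a_{k+1}+sl_k$ with $s\in[0,1]$, define
$$\bar x'(t)=\zeta(s),\qquad q_i(t)=\frac1{l_{k+1}}-\Big(\frac1{l_{k+1}}-\frac1{l_k}\Big)\int_0^s\chi_i.$$
Then (5.2) holds, $q_i'\le0$ and $q(a_k)=\mathbf 1/l_k$. Extend $\bar x$ by $\bar x(t)=t\mathbf 1$ for $t<0$ and $\bar x(t)=\bar x(1)$ for $t>1$. With $c_0=(1-\rho)m/2$, set
$$K=\{(x,\tau)\mid x_i\ge\bar x_i(\tau),\ i=1,\dots,m\},$$
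$$F(t)=\{(v,\vartheta)\in[-1,b]^m\times[0,1]\mid v\in\Pi(t),\ \langle\mathbf 1,v\rangle\le m-c_0(1-\vartheta)\}.$$

Each $\bar x_i$ is nondecreasing and 2-Lipschitz. Hence $K+C\subset K$ for the cone
$$C=\{(u,\vartheta)\mid u_i\ge0,\ u_i\ge2\vartheta\ \ \forall i\}.$$
Since $e=(\mathbf 1,0)\in\operatorname{Int}C$, the set $K$ is a Lipschitz epigraph in the direction $e$. Its Clarke tangent cones contain $C$. Its normal cones therefore lie in $\mathbb R_+\mathcal N$, where $\mathcal N$ is the convex hull of the vectors $(-e_i,0)$ and $(-e_i,2)$. Lemma 5.3 applies, because $\rho e\in F(t)$ and all velocities satisfy $v_i\le b$ and $\vartheta\ge0$. The constant velocity $\rho e$ is feasible from every point of $K$, so $V$ is finite there.

The trajectory $(\bar x(t),t)$ is feasible, which gives $V(0,0)\le-m$. Its translate
$$\tilde x_\varepsilon(t)=(\bar x(t)-\varepsilon\mathbf 1,\ t-\varepsilon)$$
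starts in $K$ and stays within $\varepsilon\sqrt n$ of $K$. Let $(x,\tau)$ be any feasible trajectory with the same initial point, and put $Z(t)=\langle\mathbf 1,\bar x(t)-x(t)\rangle$. Then $Z(0)=m\varepsilon$ and $Z'\ge c_0(1-\tau')\ge0$. So $Z$ is nondecreasing and
$$Z(t)\ge m\varepsilon,\qquad0\le c_0\,(t-\tau(t))\le Z(t). \tag{5.5}$$

Let $c_1=c_0/(4m)$. We claim that
$$\frac{Z(a_k)}{l_k}\ge\min\Big\{c_1,\ \frac{Z(a_{k+1})}{l_{k+1}}\Big\}\qquad\forall k\ge0. \tag{5.6}$$
Suppose that $Z(a_k)<c_1l_k$. By (5.5), $0\le t-\tau(t)\le l_k/(4m)$ on $[a_{k+1},a_k]$. If $q_i'(t)\neq0$, then $t$ corresponds to a point of the right half of $J_i$, so $[\tau(t),t]$ corresponds to a subinterval of $J_i$. There $\bar x_i$ is constant, and feasibility gives
$$x_i(t)\ge\bar x_i(\tau(t))=\bar x_i(t).$$
Together with $x'(t)\in\Pi(t)$, this shows that $\langle q,\bar x-x\rangle$ is nondecreasing on $[a_{k+1},a_k]$. Its values at the endpoints are $Z(a_{k+1})/l_{k+1}$ and $Z(a_k)/l_k$, which proves (5.6).

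By (5.5), $Z(a_k)/l_k\ge c_1$ for all large $k$. Downward induction in (5.6) yields $Z(1)\ge c_1l_0$, a bound independent of $\varepsilon$. Consequently
$$V(0,\tilde x_\varepsilon(0))\ge-m+c_1l_0,\qquad g(x(1),\tau(1))-g(\tilde x_\varepsilon(1))\ge c_1l_0-m\varepsilon.$$
Both conclusions follow. $\square$

**Remarks 5.4.** i) By (5.1), the examples satisfy $(IP_\kappa)$ with one fixed velocity $w$. They also show that the factor $1-1/m$ in (3.1) cannot be lowered for any $m\ge2$.

ii) For $n\ge3$ and $1/(n-1)<\kappa\le1/(n-2)$, linear estimates can fail, by Theorem 5.1. We have not determined for which $\kappa$ in this range $(A)$ and $(IP_\kappa)$ still guarantee an NFT estimate with some weaker modulus.
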